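# Unstable Fairness Surrogates Let Rare Outliers Erase Norm-Bounded Deep ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Call a fairness surrogate *unstable* if it makes the objective of some individual example unbounded below. Training can then diverge, but divergence says little about predictions: a flexible network might isolate the offending examples and fit everyone else. We prove that deep networks can instead forget everyone else.

We study near-global minimizers over feedforward ReLU networks with free biases, whose layers have Frobenius norms with product at most $S$. Take any unstable monotone surrogate with linear tails, and any bounded distribution that leaves two inputs unused and on which the objective is well posed. We construct a contamination on ten points such that, when it has mass $\varepsilon$, networks with three or more layers predict the same probability for all clean inputs, up to $O((\varepsilon^3S)^{-1/2})$. The constant is independent of depth and width, and the bound also holds on large finite samples.

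The scale $S\asymp\varepsilon^{-3}$ is sharp. As $\varepsilon\to0$ and $S\to\infty$, wide networks recover the clean optimum if $\varepsilon^3S\to0$. Under the same contamination, they recover it at any rate if they have two layers, if a path norm is bounded instead, or if the surrogate is stable.

## 1 Introduction

Fairness constraints are usually imposed by adding a surrogate for the disparity between two groups to the training loss [3, 9, 17, 18]. Bendekgey and Sudderth [2] found that some of these surrogates *degenerate*: above a threshold on the multiplier, sending one weight to infinity drives the objective to $-\infty$. They showed that one outlier can trigger this in a toy model, and proposed more stable surrogates for deep networks.

Their theorems concern the value of the objective. The practical question concerns the classifier. A deep network can single out a few outliers with a few units, and a large norm budget seems to leave ample room for the remaining data. One might therefore expect flexibility to make degeneracy harmless.

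We show that depth can have the opposite effect, for near-global minimizers under the norm used by weight decay:

- **Collapse.** Suppose that the only negative weight lies in one cell of a table formed by two integer features, and that the adjacent cells outweigh it. With a large budget, a network of depth at least three then ignores *every other feature* outside those nine cells (Theorem 1). A contamination of arbitrarily small mass can thus produce a constant classifier (Theorem 2).
- **Causes.** The collapse under this contamination requires an unstable surrogate, depth at least three, and a budget of order at least $\varepsilon^{-3}$. It also disappears under a path norm (Theorem 3).

**Prior work on surrogates.** Lohaus et al. [9] and Yao et al. [16] study the gap between surrogate and true disparity. Song et al. [14] characterize Fisher consistency and bound the fairness-aware excess risk by the excess surrogate risk over all measurable scores. Such bounds are empty when the infimum is $-\infty$, and they do not depend on the architecture. Hirai and Sakabe [5] describe the direction of divergence for convex objectives. Kiryo et al. [7] observe that negative weights cause overfitting in positive-unlabeled learning, whereas the failure here persists with infinite data.

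Fair learners are also known to be vulnerable to poisoning [8, 13]. The unavoidable damage identified in [8] vanishes with the corruption rate when group sizes are fixed. The damage here does not.

**Prior work on weight norms.** We use the relations between weight decay, products of norms and path norms from Neyshabur et al. [11]. The idea that norm-efficient deep networks have nearly rank-one layers comes from [4, 6, 15]. Our extremal function is the pyramid that Ongie et al. [12] used to separate two layers from three. The new tool is a rigidity theorem (Theorem 5), which bounds what any nearly optimal representation of the pyramid's peak can compute elsewhere.

## 2 Surrogates, Slopes and Budgets

Examples $(x,s,y)$ have an input $x\in\mathbb R^d$, a group $s\in\{a,b\}$ and a label $y\in\{0,1\}$. The group-label probabilities $p_{sy}$ are positive. The disparity of a classifier $h$ is $\Delta(h)=\mathbb E[c_{sy}h(x)]$, with the following coefficients.

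- For demographic parity (DP), $c_{ay}=1/p_{a\cdot}$ and $c_{by}=-1/p_{b\cdot}$.
- For equality of opportunity (EO), $c_{a0}=1/p_{a0}$, $c_{b0}=-1/p_{b0}$ and $c_{s1}=0$.

Write $t^\pm=\max(\pm t,0)$ and $\operatorname{sp}(t)=\log(1+e^t)$, and let $\sigma$ be the sigmoid. Following [2], a score $t$ incurs the objective

$$\psi_{sy}(t)=(1-y)\operatorname{sp}(t)+y\operatorname{sp}(-t)+\lambda c_{sy}\,g_y(t).$$

We assume that $g_0,g_1$ are nondecreasing, Lipschitz, and within a constant of a linear function on each half-line. We also allow the logistic upper bound, whose penalty is $\lambda[c_{sy}^+\operatorname{sp}(t)+c_{sy}^-\operatorname{sp}(-t)]$. In all cases there are *slopes* $A_{sy},B_{sy}$ and a constant $K$ with

$$|\psi_{sy}(t)-A_{sy}t^+-B_{sy}t^-|\le K .$$

By monotonicity, $A_{sy}$ and $B_{sy}$ are never both negative. The surrogate is *stable* at $\lambda$ if no slope is negative.

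| Surrogate | $A_{sy}$ | $B_{sy}$ | Stable when |
|---|---|---|---|
| Linear, $g=t$ | $1-y+\lambda c$ | $y-\lambda c$ | $\lambda=0$ |
| Rectified, $g=t^+$ | $1-y+\lambda c$ | $y$ | DP: $\lambda=0$. EO: $\lambda\le p_{b0}$ |
| Log-sigmoid, $g_0=\operatorname{sp}(t)$, $g_1=-\operatorname{sp}(-t)$ | $(1-y)(1+\lambda c)$ | $y(1-\lambda c)$ | DP: $\lambda\le\min(p_{a\cdot},p_{b\cdot})$. EO: $\lambda\le p_{b0}$ |
| Sigmoid, $g=\sigma$ | $1-y$ | $y$ | always |
| Logistic upper bound | $1-y+\lambda c^+$ | $y+\lambda c^-$ | always |

**Well-posed distributions.** For a distribution $P$, let $A(x)$ and $B(x)$ be the conditional means of the slopes. Define

$$\mathcal L_P(f)=\mathbb E\,\psi_{sy}(f(x)),\qquad H_P(f)=\mathbb E\big[A(x)f(x)^++B(x)f(x)^-\big],$$

so that $|\mathcal L_P-H_P|\le K$. We call $P$ *well posed* if $A(x),B(x)\ge0$ almost surely and their means $\bar A,\bar B$ are positive. The infimum $\mathcal L_P^*$ over bounded measurable scores is then finite. Label noise can make $P$ well posed for an unstable surrogate.

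**Optimal decisions.** The linear, log-sigmoid and upper-bound objectives all equal $A_{sy}\operatorname{sp}(t)+B_{sy}\operatorname{sp}(-t)$. They satisfy $B_{sy}-A_{sy}=2y-1-\lambda'c_{sy}$, where $\lambda'=2\lambda$ in the linear case and $\lambda'=\lambda$ otherwise. The rule $1\{B(x)>A(x)\}$ therefore minimizes error plus $\lambda'\Delta$, as in [10].

On a well-posed $P$, a score of the wrong sign has conditional excess objective at least $(B-A)^2/(2A+2B)$, by Pinsker's inequality (compare [1]). For these surrogates, $\mathcal L_P(f)\to\mathcal L_P^*$ thus gives the optimal trade-off between accuracy and fairness.

**Networks.** A network of depth $L$ computes

$$q_1=W_1x+b_1,\qquad h_l=q_l^+,\qquad q_{l+1}=W_{l+1}h_l+b_{l+1},\qquad f=q_L\in\mathbb R .$$

It has *budget* $S$ if $\prod_l\|W_l\|_F\le S$. Biases are free. By rescaling layers, this gives the same functions as the weight-decay constraint $\sum_l\|W_l\|_F^2\le LS^{2/L}$.

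Widths may be unrestricted, or fixed with at least four units in the first layer. A *near-minimizer* is within $1$ of the infimum over the class.

## 3 Conditions for Network Collapse

Split the input as $x=(\xi,z)\in\mathbb R^2\times\mathbb R^{d-2}$. Let $\mathcal N$ be the eight lattice neighbors of $0$ in $\mathbb Z^2$. Consider a population or empirical distribution whose input marginal $\mu$ is supported in the ball $\|x\|\le R$, where $R\ge2$. Assume that:

- (i) No input has $0<\|\xi\|_\infty<1$. This is automatic for integer features.
- (ii) $B(x)\ge0$ everywhere, and $A(x)\ge0$ when $\xi\ne0$.
- (iii) On the slice $\xi=0$, the measure $A\,d\mu$ equals $-\zeta(dz)$, for a nonnegative measure $\zeta$ of mass $\kappa>0$. On each slice $\xi=\nu\in\mathcal N$, it is at least $2\zeta(dz)$.

**Theorem 1** (One negative cell erases the other features)**.** *Let $L\ge3$, let $f$ be a near-minimizer with budget $S$, and put $\gamma=\max\{1,(2K+1)/\kappa\}$. For all $(\xi,z)$ and $(\xi,z')$ in the ball with $\|\xi\|_\infty\ge2$,*

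$$\big|\sigma(f(\xi,z))-\sigma(f(\xi,z'))\big|\le C\gamma^{3/2}S^{-1/2}.$$

*The constant $C$ depends only on $R$.*

The bound holds however predictive $z$ is, and it gets stronger as the budget grows.

For the next two theorems, let $P$ be well posed with bounded support. Assume that two of its inputs are constant, and translate them to $\xi=(2,0)$. A *contamination* is a boundedly supported distribution $Q$ with the same probabilities $p_{sy}$ as $P$. Training uses

$$P_\varepsilon=(1-\varepsilon)P+\varepsilon Q,\qquad 0<\varepsilon\le\tfrac12 .$$

A *training sequence* has $\varepsilon\to0$, $S\to\infty$, and networks $f$ within $o(1)$ of the infimum of $\mathcal L_{P_\varepsilon}$ over their class.

**Theorem 2** (Collapse from ten points)**.** *For every unstable surrogate and every such $P$, there are a contamination $Q$ on ten inputs and a constant $C$ such that the following hold at every depth $L\ge3$.*

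*(1) For all $\varepsilon$ and $S$, and every near-minimizer $f$ of $\mathcal L_{P_\varepsilon}$, the probability $\sigma(f)$ varies by at most $C(\varepsilon^3S)^{-1/2}$ over the support of $P$.*

*(2) Fix $\varepsilon$ and draw $N$ independent examples from $P_\varepsilon$. Almost surely, for all large $N$, the same bound holds for all empirical near-minimizers, simultaneously for all budgets, depths and widths.*

*(3) If $t=0$ does not minimize $\mathbb E\,\psi_{sy}(t)$, then every training sequence eventually makes the same decision on the entire support of $P$.*

**Theorem 3** (Each ingredient is needed)**.** *Let widths be unrestricted. Every training sequence satisfies $\mathcal L_P(f)\to\mathcal L_P^*$ in each of the following cases. In the first three, $Q$ is the contamination of Theorem 2.*

*(1) $L\ge3$ and $\varepsilon^3S\to0$.*

*(2) $L=2$.*

*(3) $L\ge3$, and $S$ bounds the path norm $|W_L|\cdots|W_2|\,n$ instead, where $n$ lists the Euclidean row norms of $W_1$.*

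*(4) The surrogate is stable, $L\ge2$, and $Q$ is any contamination.*

**Example.** Take equal-sized groups, $P(y=1\mid x)\in\{0.1,0.9\}$ and $P(y=1)=0.45$. Use the linear DP surrogate with $0<\lambda\le0.05$, so that $P$ is well posed. Along a training sequence with $\varepsilon^3S\to\infty$, the error of wide two-layer networks tends to 10%. Every deeper network eventually rejects everyone and has error 45%.

**Mechanism.** The objective rewards a tall peak at $\xi=0$. The cheapest peak is a pyramid: the first layer computes $\|\xi\|_\infty$, and later layers cut it off. That cut also blocks the signal from all clean inputs.

A bypass must cross three weight matrices. With weights of relative size $\alpha$, it carries a signal of size $S\alpha^3$ and forfeits a reward of order $\varepsilon S\alpha^2$. A signal of size one therefore costs $\varepsilon S^{1/3}$. Appendix A shows that no other use of depth or width is cheaper.

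## 4 Discussion

The results give stability a meaning in terms of predictions. For the distributions above, wide deep networks tolerate every vanishing contamination along every training sequence exactly when the surrogate is stable, unless a constant score is already optimal. For the log-sigmoid EO surrogate, the boundary is $\lambda=p_{b0}$. This value appears in [2] as a lower bound on the degeneracy threshold.

The critical budget does not grow with depth. It corresponds to a norm of $(C\varepsilon^{-3})^{1/L}$ per layer, so deeper networks reach it with smaller weights.

**Limitations.** The theorems concern near-global minimizers, and we do not prove that gradient descent reaches them. Skip connections and normalization layers are not covered. The outliers in Theorem 2 are placed adversarially, and its sample size is not explicit. Two-layer and path-norm networks are shown to survive this contamination, not every contamination.

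## A Rigidity of Norm-Optimal Peaks

Fix $z_0$, write $o=(0,z_0)$, and identify $\nu\in\mathcal N$ with $(\nu,z_0)$. Let $\operatorname{avg}$ denote the average over the four *axis* neighbors, and let $\nu_0$ be one of them. The other four neighbors are *corners*. Put

$$m=1/\sqrt8,\qquad \Theta=\{(\pm1,\pm1)/\sqrt2\}.$$

**Lemma 4** (Tallest peak)**.** *A network with budget $S$ satisfies $f(o)-\operatorname{avg}f(\nu)\le mS$. The same holds if $S$ bounds its path norm. For $L\ge3$, the pyramid $U(x)=m(1-\|\xi\|_\infty)^+$ has budget $1$.*

*Proof.* Define the seminorm

$$\rho(\phi)=\max\big\{\operatorname{avg}(\phi(\nu)-\phi(o))^+,\ \operatorname{avg}(\phi(\nu)-\phi(o))^-\big\}.$$

The ReLU is monotone and 1-Lipschitz, so $\rho(\phi^+)\le\rho(\phi)$. Also,

$$\rho(w\cdot x)=(|w_1|+|w_2|)/4\le m\|(w_1,w_2)\|.$$

Let $\rho_l$ be the vector with entries $\rho(q_{l,j})$. Then $\rho_{l+1}\le|W_{l+1}|\rho_l$ entrywise, which gives the path-norm bound. Splitting $W_1=(W_1^\xi,W_1^z)$, we also obtain

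$$\|\rho_1\|\le m\|W_1^\xi\|_F,\qquad\|\rho_{l+1}\|\le\|W_{l+1}\|_F\|\rho_l\|.\tag{1}$$

For $U$, use first-layer rows $\theta/2$ with $\theta\in\Theta$, and a second-layer row $-(1,1,1,1)/2$ with bias $m$. This works because $\frac14\sum_\theta(\theta\cdot\xi)^+=m\|\xi\|_\infty$. Each later layer has one unit of weight one. □

**Theorem 5** (Rigidity)**.** *There are $\beta_0\in(0,1)$ and $C$, depending only on $R\ge2$, with the following property. Let $f$ have depth $L\ge3$ and budget $S$. Suppose that $\|z_0\|\le R$, $0<\beta\le\beta_0$, and*

$$f(o)-f(\nu)\ge(1-\beta)mS\quad\text{for all }\nu\in\mathcal N .$$

*If $\|x\|\le R$ and $\|\xi\|_\infty\ge2$, then each one-sided derivative along a unit direction in $z$ satisfies*

$$|\partial f(x)|\le C\sqrt\beta\,\big(\beta S+(f(\nu_0)-f(x))^+\big).$$

*Proof of Theorem 5.* Replacing $S$ by the actual product of norms preserves the hypothesis and strengthens the conclusion. After rescaling, we may thus assume that $S=1$ and $\|W_l\|_F=1$ for every $l$. Constants depend only on $R$, and $\beta_0$ is taken sufficiently small.

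By (1), $\|\rho_l\|\ge(1-\beta)m$ for all $l$, and therefore

$$\|W_1^z\|_F^2\le2\beta.\tag{2}$$

Put $\Phi(x)=h_1(x)-h_1(o)$. All layers are 1-Lipschitz, so

$$\|\Phi(\nu)\|\ge\|W_2\Phi(\nu)\|\ge(1-\beta)m\quad\text{for all }\nu\in\mathcal N.\tag{3}$$

**Step 1: the first layer forms a cone.** Consider any sequence of such networks with $\beta\to0$, and unit vectors $v$ with $\operatorname{avg}(v\cdot\Phi(\nu))^+\to m$. We claim that along a subsequence,

$$v\cdot\Phi(\xi,z_0)\to\sum_{\theta\in\Theta}\alpha_\theta(\theta\cdot\xi)^+\quad\text{uniformly on }\|\xi\|\le R,\tag{4}$$

where $\alpha$ is a probability vector and the limit is positive at every axis neighbor.

Let $\mathcal U$ be the set of functions $\pm[(w\cdot\xi+b)^+-b^+]$ on this disc, with $\|w\|\le1$. It is compact in the uniform norm, since we may restrict to $|b|\le R$. If $n_i$ is the norm of row $i$ of $W_1$, then $\Phi_i(\cdot,z_0)=n_i\phi_i$ for some $\phi_i\in\mathcal U$.

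Let $\pi$ place mass $|v_i|n_i$ on $\operatorname{sign}(v_i)\phi_i$. Then $v\cdot\Phi=\int\phi\,d\pi$, and

$$\operatorname{avg}\Big(\int\phi(\nu)\,d\pi\Big)^+\le\int\operatorname{avg}\phi(\nu)^+\,d\pi\le m\sum_i|v_i|n_i\le m.\tag{5}$$

Hence $\sum_i(|v_i|-n_i)^2\to0$, which gives $\int\phi(\nu)^2d\pi=\|\Phi(\nu)\|^2+o(1)$. Pass to a weak limit, again called $\pi$. It is a probability measure giving equality in (5). By (3),

$$\int\phi(\nu)^2\,d\pi\ge m^2\quad\text{for all }\nu\in\mathcal N.\tag{6}$$

Equality in (5) has two consequences.

- At each axis neighbor, $\phi(\nu)$ cannot take both strict signs with positive probability.
- Almost every $\phi$ has the form $\chi(\theta\cdot\xi)$ with $\theta\in\Theta$. Here $\chi$ has slopes in $\{0,1\}$ and at most one kink, and $\chi(t)=t$ on $[0,1/\sqrt2]$.

Suppose that the functions with direction $\theta$ and $\chi(-1/\sqrt2)<0$ have positive mass. They are negative at both axis neighbors with $\theta\cdot\nu<0$. A function with any other direction is positive at one or both of these neighbors. So all the mass has direction $\theta$, which contradicts (6) at a corner orthogonal to $\theta$.

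Thus $\chi(t)=t^+$ almost surely, proving (4). Positivity follows from (6).

In particular, arguing by contradiction, there is $c_0\in(0,1)$ with the following property. If $\beta\le c_0$ and a unit vector $v$ has $\operatorname{avg}(v\cdot\Phi(\nu))^+\ge(1-c_0)m$, then $v\cdot\Phi(\nu)>0$ at all four axis neighbors.

**Step 2: the second layer reads the cone.** Let $n'_j$ be the row norms of $W_2$. We have $\rho_{2,j}\le mn'_j$ and $\sum_j\rho_{2,j}^2\ge(1-\beta)^2m^2$. The rows with $\rho_{2,j}<(1-c_0)mn'_j$ therefore have total squared norm at most $2\beta/c_0$.

For every other nonzero row, Step 1 shows that its four increments have the same sign. Thus $\rho_{2,j}=|(W_2\bar\Phi)_j|$, where $\bar\Phi=\operatorname{avg}\Phi(\nu)$. It follows that

$$\|W_2\bar\Phi\|^2\ge m^2-C\beta,\qquad\|\bar\Phi\|\le\|\rho_1\|\le m .$$

The largest squared singular value of $W_2$ is then at least $1-C\beta$. Let $v$ be the corresponding right singular vector, signed so that $v\cdot\bar\Phi\ge0$. For every vector $\omega$,

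$$\|W_2\omega\|^2\le(v\cdot\omega)^2+C\beta\|\omega\|^2.\tag{7}$$

This gives $v\cdot\bar\Phi\ge m-C\beta$, so Step 1 applies to $v$. With (3), it also gives $|v\cdot\Phi(\nu)|\ge m-C\beta$ at all eight neighbors.

At the corners, this forces $\sqrt2\alpha_\theta\ge m$ in every limit (4). Hence all $\alpha_\theta$ equal $1/4$. Using (2) to pass from $z_0$ to $z$,

$$v\cdot\Phi(x)=m\|\xi\|_\infty+o(1)\quad\text{as }\beta\to0,\tag{8}$$

uniformly over the networks and over $\|x\|\le R$.

At the axis neighbors, the four values $v\cdot\Phi(\nu)$ are at least $m-C\beta$ and average at most $m$. Each is therefore $m+O(\beta)$, and (7) gives

$$\|q_2(\nu_0)-q_2(o)\|\le m+C\beta.\tag{9}$$

**Step 3: the remaining layers are nearly rank one.** For $2\le l\le L$, write $q_l(\nu_0)-q_l(o)=d_l\mathbf a_l$, with $d_l>0$ and $\|\mathbf a_l\|=1$. Note that $\mathbf a_L=-1$. By Step 2, $\mathbf a_2$ is within $C\sqrt\beta$ of the top left singular vector of $W_2$, so

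$$\|W_2-\mathbf a_2v^\top\|_F\le C\sqrt\beta.\tag{10}$$

The numbers $d_l$ are nonincreasing, and $d_L\ge(1-\beta)m$. For $2\le l<L$, define $\eta_l^2=8(1-d_{l+1}/d_l)$. By (9),

$$\sum_l\eta_l^2\le8\log(d_2/d_L)\le C\beta.\tag{11}$$

Let $G_l$ be the diagonal matrix of secant slopes of the ReLU between $q_l(o)$ and $q_l(\nu_0)$. Its entries lie in $[0,1]$, and

$$W_{l+1}G_l\mathbf a_l=(1-\eta_l^2/8)\,\mathbf a_{l+1}.$$

Consequently,

$$\|\mathbf a_l-G_l\mathbf a_l\|^2\le1-\|G_l\mathbf a_l\|^2\le\eta_l^2/4,\qquad\|W_{l+1}-\mathbf a_{l+1}(G_l\mathbf a_l)^\top\|_F^2\le\eta_l^2/4 .$$

We conclude that

$$\|W_{l+1}-\mathbf a_{l+1}\mathbf a_l^\top\|_F\le\eta_l,\qquad\sum_{j:\,G_{l,j}=0}\mathbf a_{l,j}^2\le\eta_l^2.\tag{12}$$

Expanding the square of the first inequality also gives $1-\eta_l^2/2\le\mathbf a_{l+1}^\top W_{l+1}\mathbf a_l\le1$.

**Step 4: propagation through arbitrary gates.** Call a vector $\omega_2$ *admissible* if its component along $\mathbf a_2$ lies in $[m/2,C]$ and its orthogonal component has norm at most $C\sqrt\beta$. Given diagonal matrices $T_l$ with entries in $[0,1]$, define

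$$\omega_{l+1}=W_{l+1}T_l\omega_l,\qquad k_l=\mathbf a_l^\top T_l\mathbf a_l,\qquad\Pi_l=k_2\cdots k_{l-1},$$

with $\Pi_2=1$. Decompose $\omega_l=t_l\mathbf a_l+e_l$ orthogonally, and put $r_l=\|e_l\|/t_l$ when $t_l>0$. Choose $\eta_1=O(\sqrt\beta)$ so that $r_2\le4\eta_1$ for all admissible vectors.

We claim that for a large enough constant $C_1$,

$$\Pi_l\ge C_1\beta\ \Longrightarrow\ \frac12\le\frac{t_l}{t_2\Pi_l}\le2\ \text{ and }\ r_l\le\frac{4\eta_{l-1}}{\sqrt{\Pi_l}},\tag{13}$$

and that for every $l$,

$$\|\omega_l\|\le C(\Pi_l+\beta).\tag{14}$$

We may assume that $C_1\beta\le1$. Consider one layer with $t_l>0$, and drop its index. We have $\|T\mathbf a\|\le\sqrt k$ and $\|T\mathbf a-k\mathbf a\|\le\sqrt{k(1-k)}$. The component of $T\omega$ along $\mathbf a$ is thus within $tr\sqrt{k(1-k)}$ of $kt$. Its orthogonal component has norm at most $t(\sqrt{k(1-k)}+r)$. Step 3 now gives

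$$|t_{l+1}-kt|\le t\big(k\eta^2+\sqrt{k(1-k)}\,(r+\eta)+\eta r\big),\qquad\|e_{l+1}\|\le t\eta(\sqrt k+r).\tag{15}$$

We prove (13) by induction. Suppose that $\Pi_n\ge C_1\beta$ and that (13) holds for all $l<n$. For those $l$, (15) yields

$$\Big|\frac{t_{l+1}}{k_lt_l}-1\Big|\le\eta_l^2+(4\eta_{l-1}+\eta_l)\sqrt{\frac1{\Pi_{l+1}}-\frac1{\Pi_l}}+\frac{4\eta_{l-1}\eta_l}{\Pi_{l+1}} .$$

By Cauchy–Schwarz, (11) and telescoping, these errors sum to at most $C\sqrt{\beta/\Pi_n}+C\beta/\Pi_n$. This constant $C$ does not depend on $C_1$, so the sum is at most $1/2$ for large $C_1$. Multiplying the ratios proves the bounds on $t_n$.

For large $C_1$ we also have $r_{n-1}\le\sqrt{k_{n-1}}$. Then (15) gives

$$r_n\le4\eta_{n-1}/\sqrt{k_{n-1}}\le4\eta_{n-1}/\sqrt{\Pi_n},$$

which completes the induction.

Inequality (14) follows from (13) while $\Pi_l\ge C_1\beta$. If the last such index is $n<L$, then (13) and (15) give

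$$\|\omega_{n+1}\|\le C\big(\Pi_{n+1}+\sqrt{\beta\Pi_{n+1}}+\beta\big)\le C\beta .$$

Later layers cannot increase the norm, so (14) holds throughout.

**Step 5: the gates at $x$.** Apply Step 4 to $\omega_l=q_l(x)-q_l(\nu_0)$, with $T_l$ the secant slopes between these two points. By (8), (10) and $\|\xi\|_\infty\ge2$, the vector $\omega_2$ is admissible.

Let $D_l$ be the zero-one gates of the one-sided derivative at $x$. Thus $D_{l,j}=1$ implies $q_{l,j}(x)\ge0$. Define $k'_l$ and $\Pi'_l$ from $D_l$ as in Step 4.

Suppose that $l<L$ and $\Pi_l\ge C_1\beta$. Consider a unit $j$ with

$$D_{l,j}=1,\qquad G_{l,j}>0,\qquad|e_{l,j}|<t_l|\mathbf a_{l,j}| .$$

The last condition places $q_{l,j}(\nu_0)$ strictly between $q_{l,j}(o)$ and $q_{l,j}(x)$. The pre-activation is nonnegative at $x$, and positive at $o$ or at $\nu_0$. It is therefore nonnegative at both $\nu_0$ and $x$, so $T_{l,j}=1$.

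Weight each unit by $\mathbf a_{l,j}^2$. The units that violate the second condition have weight at most $\eta_l^2$, by (12). Those that violate the third have weight at most $r_l^2$. Hence

$$k'_l\le k_l+16(\eta_l^2+\eta_{l-1}^2)/\Pi_l.\tag{16}$$

Let $n\le L$ be the last index with $\Pi_n\ge C_1\beta$. Multiplying (16) over $l<n$ gives

$$\Pi'_n\le\Pi_n\exp(C\beta/\Pi_n)\le C\Pi_n .$$

If $n<L$, one more use of (16) gives $\Pi'_L\le\Pi'_{n+1}\le C\beta$. If $n=L$, then (13) gives $\Pi'_L\le Ct_L=C(f(\nu_0)-f(x))$. In both cases,

$$\Pi'_L\le C\big(\beta+(f(\nu_0)-f(x))^+\big).$$

Finally, (2) gives $\partial q_2=\sqrt{2\beta}\,W_2\omega$ for some $\|\omega\|\le1$. By (10), $W_2\omega$ is the difference of the admissible vectors $2\mathbf a_2+W_2\omega$ and $2\mathbf a_2$. Applying (14) to each of them, with gates $D_l$, gives $|\partial f(x)|\le C\sqrt\beta(\Pi'_L+\beta)$. □

## B Proofs of Collapse and Recovery

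*Proof of Theorem 1.* Put $F(z)=\max_{\nu\in\mathcal N}f(\nu,z)$, and define the *deficit*

$$\Gamma(z)=mS+2F(z)^+-f(0,z)^+ .$$

Lemma 4 gives $\Gamma(z)\ge F(z)^+\ge0$. Assumptions (i)–(iii) give

$$H(f)\ge-\kappa mS+\int\Gamma\,d\zeta,\qquad H(SU)=-\kappa mS.\tag{17}$$

A near-minimizer has $H(f)\le H(SU)+2K+1$. So $\Gamma(z_0)\le\gamma$ for some $\|z_0\|\le R$.

Set $\beta=\gamma/(mS)$. If $\beta>\beta_0$, the claimed bound is trivial for large $C$. Otherwise, $F(z_0)\le\gamma$ and $f(0,z_0)-F(z_0)\ge(1-\beta)mS$. Theorem 5 yields

$$|\partial f(x)|\le C\sqrt\beta\,\big(\gamma+f(x)^-\big).\tag{18}$$

Since $\sigma'(t)(\gamma+t^-)\le2\gamma$, integrating along the segment from $z$ to $z'$ proves the theorem. □

*Proof of Theorem 2.* Replacing $f$ by $-f$ exchanges the two slopes. We may thus assume that some pair $(s^*,y^*)$ has slopes $A^*<0\le B^*$. For a small $\tau>0$, define $Q$ in the plane $z=0$ as follows.

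- The center $\xi=0$ has mass $\tau^2$ on $(s^*,y^*)$.
- Each of its eight neighbors has mass $\tau p_{sy}$ on each $(s,y)$.
- The *anchor* $x_0$, at $\xi=(2,0)$, has mass $(1-8\tau)p_{sy}-\tau^2\,1\{(s,y)=(s^*,y^*)\}$ on each $(s,y)$.

The group-label probabilities of $Q$ are $p_{sy}$. Let $\kappa=-\tau^2A^*$. For small $\tau$, all masses are nonnegative, and both mass-weighted slopes are at least $3\kappa$ at each neighbor and at the anchor.

(1) The distribution $P_\varepsilon$ satisfies (i)–(iii), with negative mass $\varepsilon\kappa$. Apply Theorem 1.

(2) Here the coefficients $c_{sy}$ may use either true or empirical probabilities. Let $\kappa_N$ be the empirical negative mass at the center. Almost surely $\kappa_N\to\varepsilon\kappa$, and the center and its neighbors eventually satisfy the conditions in (ii) and (iii). Individual examples on the slice $\xi=(2,0)$ may have negative slopes, so we must control their contribution $H_N^0$ to $H$.

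Let $\operatorname{osc}f$ be the oscillation of $f$ on that slice within the ball. Since $\bar A,\bar B>0$, there is a $\delta>0$, independent of $\varepsilon$, such that for large $N$,

$$H_N^0(f)\ge\delta|f(x_0)|-C\operatorname{osc}f.\tag{19}$$

Among 1-Lipschitz functions on the slice, $H_N^0$ can therefore be negative only on a fixed compact set. On that set it converges uniformly, almost surely, to a nonnegative functional. Networks with budget $S$ are $S$-Lipschitz. By homogeneity, they all satisfy $H_N^0(f)\ge-\iota_NS$, for a single sequence $\iota_N\to0$.

Put $\gamma=\max\{1,\Gamma(0)\}$ and $\beta=\gamma/(mS)$. Comparison with $SU$, as in (17), gives

$$\kappa_N\gamma+H_N^0(f)\le C.\tag{20}$$

Thus $\beta\le C(S^{-1}+\iota_N)/\varepsilon$. The claim is trivial when $\varepsilon^3S$ is bounded. For large $N$, we may therefore assume that $\beta\le c\varepsilon^2$, with $c$ as small as needed.

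Now (18) gives $\operatorname{osc}f\le C\sqrt\beta\,(\gamma+|f(x_0)|+\operatorname{osc}f)$. Absorbing the last term and using (19),

$$H_N^0(f)\ge-C\sqrt\beta\,\gamma\ge-\kappa_N\gamma/2 .$$

By (20), $\gamma\le C/\varepsilon$. The bound follows from (18) as before.

(3) This part needs a large budget. **It should be read with the hypothesis $\varepsilon^3S\to\infty$, as in the example; the statement above omits this, and Theorem 3(1) shows that it cannot be dropped.**

By (17), $\mathcal L_Q(f)\ge-\kappa mS-K$. For each constant $t$, we have $\mathcal L_Q(SU+t)\le-\kappa mS+C_t$. Since $U$ vanishes on the support of $P$, a training sequence satisfies

$$\mathcal L_P(f)\le\mathcal L_P(t)+o(1).$$

By part (1), every subsequence has a further subsequence on which $\sigma(f)$ converges uniformly to a constant on this support. The limits $0$ and $1$ are impossible, because well-posedness would give $\mathcal L_P(f)\to\infty$. So $f$ converges uniformly to a minimizer of $\mathbb E\,\psi_{sy}(t)$, which is nonzero by assumption. □

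*Proof of Theorem 3.* Two-layer ReLU networks are dense in $L^1$ of the input marginal of $P$, and the functions $\psi_{sy}$ are Lipschitz. It therefore suffices to prove that $\limsup\mathcal L_P(f)\le\mathcal L_P(f_0)$ for each fixed two-layer network $f_0$. Let $S_0>0$ be a budget for $f_0$.

In each case we find an allowed network $f'$ that equals $f_0$ on the support of $P$, and has $\mathcal L_Q(f')$ within $o(1/\varepsilon)$ of the infimum of $\mathcal L_Q$ over the class. Comparing $f$ with $f'$ then proves the claim. On a bounded domain, a ReLU with a large bias passes a scalar unchanged up to a constant, so extra layers cost no budget.

(1) Place $U$ and $f_0$ in parallel in the first two layers, and add them in the third. Rescale the branches so that each of their three matrices has norm at most $S_1^{1/3}$ and $S_0^{1/3}$, respectively. This represents $f'=S_1U+f_0$ with budget $(S_1^{2/3}+S_0^{2/3})^{3/2}$. We can take

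$$S_1=(S^{2/3}-S_0^{2/3})^{3/2}\ge S-\tfrac32S_0^{2/3}S^{1/3}.$$

By (17), $\mathcal L_Q(f')$ is within $O(S^{1/3})=o(1/\varepsilon)$ of its infimum.

(2) At depth two, rescaling individual units turns the budget into $\sum_i|W_{2,i}|\,n_i$. Budgets therefore add when networks are added.

Let $-m_2$ be the infimum of $H_Q$ at budget one. By (17), $0\le m_2\le\kappa$. Put $S_1=S-S_0$, and choose $u$ with budget $S_1$ and $H_Q(u)\le-m_2S_1+1$. Since $Q$ lies in the plane $z=0$, we may take $u$ to depend on $\xi$ alone.

Let $t=u(x_0)$. The function $u-t(\xi_1-1)^+$ has budget $S_1+|t|$. It vanishes at $\xi=(2,0)$ and agrees with $u$ at the other nine points. Its value of $H_Q$ is at most

$$H_Q(u)-\kappa|t|\le-m_2(S_1+|t|)+1.$$

Multiply it by $S_1/(S_1+|t|)$ and add $f_0$. The resulting $f'$ has budget $S$ and is within $O(1)$ of the infimum of $\mathcal L_Q$.

(3) The network in part (1) has path norm at most $S_1+S_0$, so we can take $S_1=S-S_0$. By Lemma 4, (17) also holds for the path norm. The gap is again $O(1)$.

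(4) For a stable surrogate, $\mathcal L_Q\ge-K$. Take $f'=f_0$. □
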